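# A short proof of uniqueness and stability for generalized Caputo fractional differential quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the uniqueness and Mittag-Leffler-Ulam stability theorem of Du, Lu, Jiang and Xie for Caputo-Katugampola differential quasi-variational inequalities with Lipschitz, strongly monotone data. One projection inequality solves the quasi-variational inequality, and one weighted estimate gives the a priori bound and all the stability statements. No Gronwall lemma is used. The printed hypotheses need three corrections, which we justify by counterexamples: the time-dependent coefficients must have continuous fractional integrals, one degenerate choice of constants must be excluded, and the condition keeping the solution in a ball must be adjusted. Apart from these corrections, our hypotheses are weaker than the original ones.

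**Keywords:** Caputo-Katugampola derivative; quasi-variational inequality; Ulam stability; metric projection

**2010 Mathematics Subject Classification:** 34D20; 26A33; 49J40

## 1 Introduction

A differential variational inequality, in the sense of Pang and Stewart [1], is a differential equation whose control solves a state-dependent variational inequality. Loi and Vu [2] treated uniqueness and Hyers-Ulam stability for such systems. Du, Lu, Jiang and Xie [3] passed to Caputo-Katugampola derivatives and to constraint sets that depend on the control. Their main result [3, Lemma 9 and Theorems 1, 2, 4] asserts unique solvability and stability in the senses of Wang and Zhou [4]. The proof combines two contraction arguments with three applications of a singular Gronwall lemma. Wu et al. [5] later studied a related system with a Mittag-Leffler kernel and a strongly pseudomonotone operator.

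Both halves of the problem have a history. Let $a$ and $L$ be the monotonicity and Lipschitz constants of the operator, and let $\tau$ measure how fast the projection varies with the constraint set. The projection argument of Noor and Oettli [6] requires $\tau+\sqrt{1-a^2/L^2}<1$, so it misses the equality case allowed in [3]. Nesterov and Scrimali [7] reached $\tau L<a$ by solving an inner variational inequality on each frozen set and then running an outer contraction. A nested construction is also used in [5], and the sharpness of such conditions is discussed by Wachsmuth [8]. For fractional equations, Doan and Kloeden [9] obtain existence from a norm of Bielecki type [10] with a Mittag-Leffler weight, and continuous dependence from a Gronwall lemma. Carvalho-Neto, Frota and Torelli [11] handle $L^p$ coefficients, $p>1/\alpha$, by estimating iterated integrals, and show that existence can fail for $p=1/\alpha$.

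We shorten this route in two places.

First, projections onto two different convex sets obey a Pythagorean inequality (Lemma 1). It makes the ordinary projection map a contraction throughout the range $\tau L<a$. The inner problem disappears, and Lipschitz dependence on the state takes one line. The threshold and the device of moving to infinity along a normal ray come from [7]. We do not know of an earlier statement of the inequality itself.

Second, we normalize the weight so that the contraction estimate also yields the Gronwall-type bound, by a comparison at a single maximum point. Applied to the zero function, this bound keeps the solution in the prescribed ball. Applied to an approximate solution, it gives stability. The general idea of reading Ulam stability from a fixed point residual is known; see Rus [12].

Section 2 contains the definitions and two elementary lemmas. Section 3 proves the theorem and compares its hypotheses with those of [3]. Section 4 gives an application and shows why the statement in [3] has to be corrected.

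## 2 Preliminaries

Fix $I=[0,T]$, $0<\alpha\le1$, $\rho>0$ and real Hilbert spaces $H_1,H_2$. Let $B=\{z\in H_1:\|z\|\le R\}$, where $0<R\le\infty$. Let $K:H_2\rightrightarrows H_2$ have nonempty closed convex values, and let $f:I\times B\times H_2\to H_1$ and $g:B\times H_2\to H_2$. The problem is

$$
\begin{cases}
{}^cD^{\alpha,\rho}_{0^+}x(t)=f(t,x(t),u(t)) & \text{for a.e. } t\in I,\\
u(t)\in K(u(t)),\quad \langle g(x(t),u(t)),v-u(t)\rangle\ge0 & \text{for all } v\in K(u(t)),\ t\in I,\\
x(0)=x_0 .
\end{cases}\tag{2.1}
$$

Measurable means strongly measurable, and integrals are Bochner integrals. The Katugampola integral is $Jh(t)=J_\alpha h(t)=\int_0^T\kappa(t,s)h(s)\,ds$, where

$$
\kappa(t,s)=\frac{\rho^{1-\alpha}}{\Gamma(\alpha)}\,s^{\rho-1}(t^\rho-s^\rho)^{\alpha-1}\quad\text{for }0<s<t,
$$

and $\kappa=0$ otherwise. With $\sigma(t)=t^\rho/\rho$, the beta integral gives

$$
J\sigma^\beta=\frac{\Gamma(\beta+1)}{\Gamma(\beta+\alpha+1)}\,\sigma^{\beta+\alpha}\quad\text{on }(0,T],\qquad\beta>-1. \tag{2.2}
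$$

In particular, $J1\le c_0:=T^{\alpha\rho}/(\rho^\alpha\Gamma(\alpha+1))$. We write $E_\alpha(t)=\sum_{j\ge0}t^j/\Gamma(j\alpha+1)$.

As in [3], we work with the integral form of the equation (see Remark 1).

**Definition 1** Let $\varphi\in C(I,\mathbb R_+)$. A pair $(y,v)\in C(I,B)\times C(I,H_2)$ is a *$\varphi$-solution* if it satisfies the second line of (2.1) and

$$
y=x_0+J\big(f(\cdot,y,v)+h\big)\quad\text{on } I
$$

for some measurable $h$ with $\|h\|\le\varphi$. A *solution* is a $0$-solution.

**Definition 2** ([3, 4]) Problem (2.1) is *Mittag-Leffler-Ulam-Hyers-Rassias stable* for $\varphi$ if there is $c>0$ such that, for every $\varepsilon>0$ and every $\varepsilon\varphi$-solution $(y,v)$, some solution $(x,u)$ satisfies

$$
\|y(t)-x(t)\|\le c\,\varepsilon\,\varphi(t)E_\alpha(t),\qquad t\in I.
$$

The case $\varphi=1$ is *Mittag-Leffler-Ulam-Hyers stability*. Each notion implies its *generalized* version. The generalized Rassias version asks only for $\varepsilon=1$. The generalized Hyers version replaces $c\varepsilon$ by a continuous function of $\varepsilon$ vanishing at $0$.

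**Definition 3** A measurable $m:I\to\mathbb R_+$ is *admissible* if $Jm$ is finite and continuous on $I$ (note that $Jm(0)=0$). A *weight* for $m$ is a continuous $w:I\to[1,\infty)$ with

$$
J(mw)\le w-1 .
$$

Sums and nonnegative multiples of admissible functions are admissible. Nonnegative functions in $L^p(I,s^{\rho-1}ds)$ with $p>1/\alpha$, and in particular bounded ones, are admissible. Indeed, in the variable $\sigma$, $Jm$ is then a convolution of an $L^p$ function with an $L^{p'}$ function. For $\alpha=\rho=1$, admissible means integrable.

Recall that the projection onto a nonempty closed convex set $C$ is characterized by

$$
p=P_Cz\iff p\in C\ \text{ and }\ \langle z-p,\,p-c\rangle\ge0\ \text{ for all }c\in C. \tag{2.3}
$$

**Lemma 1** *Let $C_1,C_2$ be nonempty closed convex subsets of a Hilbert space, with $\|P_{C_1}z-P_{C_2}z\|\le\delta$ for all $z$. Then, for all $z_1,z_2$,*

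$$
\|P_{C_1}z_1-P_{C_2}z_2\|^2\le\|z_1-z_2\|^2+\delta^2 .
$$

**Proof** Put $p_i=P_{C_i}z_i$, $n_i=z_i-p_i$, $p=p_1-p_2$ and $n=n_1-n_2$. For $r>0$, (2.3) gives $P_{C_1}(p_1+rn_1)=p_1$. Hence $P_{C_2}(p_1+rn_1)=p_1-d$ for some $d$ with $\|d\|\le\delta$. Testing the two projections $p_1-d$ and $p_2$ onto $C_2$ against each other in (2.3), we get

$$
\langle n_1+d/r,\;p-d\rangle\ge0\ge\langle n_2,\;p-d\rangle .
$$

Subtraction gives $\langle n,p\rangle\ge-\delta\|n\|-\delta\|p\|/r$. Letting $r\to\infty$, we conclude that

$$
\|z_1-z_2\|^2=\|p+n\|^2\ge\|p\|^2-2\delta\|n\|+\|n\|^2\ge\|p\|^2-\delta^2 .\qquad\square
$$

The case $\delta=0$ is the usual nonexpansiveness of projections.

**Lemma 2** *Let $m$ be admissible.*

(i) *If $h$ is measurable and $\|h\|\le m$ a.e., then $Jh$ is continuous.*

(ii) *There is a weight for $m$.*

**Proof** (i) This is Scheffé's argument. If $t_j\to t$, then $\kappa(t_j,\cdot)\to\kappa(t,\cdot)$ a.e. By continuity of $Jm$ and dominated convergence,

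$$
\begin{aligned}
\|Jh(t_j)-Jh(t)\|&\le\int_I|\kappa(t_j,\cdot)-\kappa(t,\cdot)|\,m\\
&=Jm(t_j)-Jm(t)+2\int_I\big(\kappa(t,\cdot)-\kappa(t_j,\cdot)\big)^+m\longrightarrow0 .
\end{aligned}
$$

(ii) The functions $t\mapsto e^{-jt}\int_0^t\kappa(t,s)m(s)e^{js}\,ds$ are continuous by (i). They decrease to $0$ as $j\to\infty$, by dominated convergence. By Dini's theorem, one of them is at most $1/2$ on $I$. For this $j$, the function $w(t)=2e^{jt}$ satisfies $J(mw)\le w/2\le w-1$. $\square$

**Remark 1** The derivative in (2.1) is $t^{1-\rho}\frac{d}{dt}J_{1-\alpha}(x-x(0))$, where $J_0$ is the identity and $J_{1-\alpha}(x-x(0))$ is required to be absolutely continuous. Let $x$ be continuous and let $h$ be as in Lemma 2(i). Fubini's theorem gives $J_{1-\alpha}J=JJ_{1-\alpha}=J_1$. So ${}^cD^{\alpha,\rho}_{0^+}x=h$ a.e. says that $J_{1-\alpha}(x-x(0)-Jh)=0$. Applying $J$ and differentiating shows that this is equivalent to $x=x(0)+Jh$.

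## 3 Main Results

We make the following assumptions.

**(A1)** There are admissible functions $\alpha_f,\beta_f$ and constants $L_{1g}\ge0$ and $0<a\le L_{2g}$ such that, for a.e. $t\in I$, all $z,z'\in B$ and all $u,u'\in H_2$,

$$
\begin{aligned}
\|f(t,z,u)-f(t,z',u')\|&\le\alpha_f(t)\|z-z'\|+\beta_f(t)\|u-u'\|,\\
\|g(z,u)-g(z',u')\|&\le L_{1g}\|z-z'\|+L_{2g}\|u-u'\|,\\
\langle g(z,u)-g(z,u'),u-u'\rangle&\ge a\|u-u'\|^2 .
\end{aligned}
$$

**(A2)** Each $f(\cdot,z,u)$ is measurable, and $\|f(\cdot,0,0)\|$ is admissible.

**(A3)** There is $\tau\in[0,a/L_{2g})$ such that $\|P_{K(u)}v-P_{K(u')}v\|\le\tau\|u-u'\|$ for all $u,u',v\in H_2$.

**Lemma 3** *Assume (A1) and (A3). For each $z\in B$ there is exactly one $u=U(z)$ such that $u\in K(u)$ and $\langle g(z,u),v-u\rangle\ge0$ for all $v\in K(u)$. The map $U$ is Lipschitz.*

**Proof** Put $k=a/L_{2g}^2$ and $q=(1-a^2/L_{2g}^2+\tau^2)^{1/2}<1$. By (2.3), the points sought are the fixed points of $Q_z(u)=P_{K(u)}(u-kg(z,u))$. Lemma 1 gives

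$$
\begin{aligned}
\|Q_z(u)-Q_z(u')\|^2&\le\|u-u'-k(g(z,u)-g(z,u'))\|^2+\tau^2\|u-u'\|^2\\
&\le(1-2ka+k^2L_{2g}^2+\tau^2)\|u-u'\|^2=q^2\|u-u'\|^2 .
\end{aligned}
$$

So $Q_z$ has a unique fixed point $U(z)$. Since $\|Q_z(u)-Q_{z'}(u)\|\le kL_{1g}\|z-z'\|$, we also have

$$
\|U(z)-U(z')\|\le q\|U(z)-U(z')\|+kL_{1g}\|z-z'\| .\qquad\square
$$

Let $\lambda$ be any Lipschitz constant of $U$, for instance $kL_{1g}/(1-q)$. Let $w$ be any weight for $\ell=\alpha_f+\lambda\beta_f$; one exists by Lemma 2. Put

$$
M=\max_I\big\|x_0+Jf(\cdot,0,U(0))\big\| .
$$

**Theorem 1** *Assume (A1)-(A3).*

(i) *Problem (2.1) has at most one solution. It has one if*

$$
M\max_I w\le R, \tag{3.1}
$$

*and in particular if $R=\infty$.*

(ii) *Suppose that $(x,u)$ is a solution and that $\varphi\in C(I,\mathbb R_+)$ is nondecreasing. Then every $\varphi$-solution $(y,v)$ satisfies, for $t\in I$,*

$$
\|y(t)-x(t)\|\le c_0\,w(t)\,\varphi(t),\qquad\|v(t)-u(t)\|\le\lambda c_0\,w(t)\,\varphi(t). \tag{3.2}
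$$

*Hence (2.1) is then stable in all four senses of Definition 2, the two Rassias versions holding for every such $\varphi$.*

**Proof** As in [3], put $\Phi(t,z)=f(t,P_Bz,U(P_Bz))$. For a.e. $t$, this is $\ell(t)$-Lipschitz in $z\in H_1$, and $\|\Phi(t,0)\|\le\|f(t,0,0)\|+\beta_f(t)\|U(0)\|$. For $y\in C(I,H_1)$, the function $\Phi(\cdot,y)$ is therefore measurable (approximate $y$ by step functions) and has an admissible majorant. By Lemma 2(i),

$$
Ny=x_0+J\Phi(\cdot,y)
$$

maps $C(I,H_1)$ into itself. By Lemma 3, the solutions of (2.1) are exactly the pairs $(x,U(x))$ with $Nx=x$ and $x(I)\subset B$.

Write $|y|_t=\max_{s\le t}\|y(s)\|/w(s)$. For $y_1,y_2\in C(I,H_1)$ and $s\le t$,

$$
\|Ny_1(s)-Ny_2(s)\|\le J(\ell w)(s)\,|y_1-y_2|_t\le(w(s)-1)\,|y_1-y_2|_t . \tag{3.3}
$$

Thus $N$ is a contraction for the complete norm $|\cdot|_T$, with constant $1-1/\max w$. Let $x_*$ be its unique fixed point.

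Given $y\in C(I,H_1)$ and $t\in I$, choose $s\le t$ at which $\theta=|y-x_*|_t$ is attained. By (3.3),

$$
\theta\,w(s)=\|y(s)-x_*(s)\|\le\|y(s)-Ny(s)\|+\theta\,(w(s)-1).
$$

So $\theta\le\|y(s)-Ny(s)\|$, and therefore

$$
\|y(t)-x_*(t)\|\le w(t)\max_{[0,t]}\|y-Ny\| . \tag{3.4}
$$

(i) The only possible solution is $(x_*,U(x_*))$. Taking $y=0$ in (3.4) gives $\|x_*\|\le Mw$. Under (3.1), $x_*$ therefore takes values in $B$.

(ii) Here $x=x_*$. For a $\varphi$-solution, $v=U(y)$ and $y-Ny=Jh$. As $\varphi$ is nondecreasing, $\|Jh\|\le c_0\varphi(t)$ on $[0,t]$. So (3.4) and the Lipschitz property of $U$ give (3.2). Finally, apply (3.2) to $\varepsilon\varphi$. Since $E_\alpha(t)\ge1$, Definition 2 holds with $c=c_0\max w$. $\square$

For bounded coefficients the weight is explicit, and Lemma 2(ii) is not needed.

**Corollary 1** *Assume (A1)-(A3) with $\alpha_f$, $\beta_f$ and $f(\cdot,0,0)$ bounded, and put $\Lambda=\|\alpha_f\|_\infty+\lambda\|\beta_f\|_\infty$. If*

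$$
\Big(\|x_0\|+c_0\big(\|f(\cdot,0,0)\|_\infty+\|U(0)\|\,\|\beta_f\|_\infty\big)\Big)\,E_\alpha\big(\Lambda\,\sigma(T)^\alpha\big)\le R, \tag{3.5}
$$

*then (2.1) has exactly one solution, and (3.2) holds with $w=E_\alpha(\Lambda\sigma^\alpha)$.*

**Proof** Termwise integration by (2.2) gives $J(\Lambda w)=w-1$, so $w$ is a weight for $\ell$. The first factor in (3.5) is at least $M$, so (3.1) holds. $\square$

**Remark 2** Theorem 1 and Corollary 1 give Lemmas 8 and 9 and Theorems 1 and 2 of [3], with the corrections described in (a)-(c). The case $R=\infty$ gives [3, Theorem 4], subject to (a) and (b).

(a) *The constant $\tau$.* The condition in [3] is $\tau+\sqrt{1-\gamma^2}\le1$ with $\gamma=a/L_{2g}$ (there $a$ is misprinted as $\alpha$). It implies $\tau\le\gamma^2$. Hence it implies (A3) unless $\tau=\gamma=1$, and in that case uniqueness can fail (Example 2).

(b) *The coefficients.* In [3], the functions $\alpha_f$, $\beta_f$ and $\|f(\cdot,0,0)\|$ are only assumed integrable, but the proofs use their $L^1$ norms as pointwise bounds. Example 3 shows that integrability is not enough. It also shows that admissibility is the weakest condition on these three functions that guarantees existence.

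(c) *The radius.* Condition (3.5) is [3, (3.9)] with supremum norms in place of $L^1$ norms and with the correct value $c_0$ of $J1(T)$. The printed version is insufficient (Example 4). We also drop a factor $\Gamma(\alpha)\ge1$ from the argument of $E_\alpha$, both here and in the stability constant.

(d) *Conditions removed.* We use neither the smallness condition [3, (3.8)] nor the integral inequality for increasing $\varphi$ assumed in [3, (A4)].

(e) *Approximate solutions.* Definition 1 requires them to satisfy the initial condition and the quasi-variational inequality. Both requirements are used in the proofs of [3, Lemma 3 and Theorem 1].

## 4 Examples

**Example 1** Let $H_1=H_2=\mathbb R^2$, $R=\infty$ and $0\le\nu<\alpha\rho$. Take

$$
f(t,z,u)=t^{-\nu}(z+u),\qquad g(z,u)=\begin{pmatrix}3&-4\\4&3\end{pmatrix}u-z,\qquad K(u)=\{v:\|v\|\le1+\tfrac12\|u\|\}.
$$

By (2.2), $t^{-\nu}$ is admissible. We have $a=3$ and $L_{2g}=5$. Projections onto concentric balls differ by at most the difference of the radii, so (A3) holds with $\tau=1/2$. Theorem 1 gives a unique, stable solution for all $T$ and $x_0$, although $\tau+\sqrt{1-a^2/L_{2g}^2}=1.3$.

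In the remaining examples, $H_1=H_2=\mathbb R$ and $g(z,u)=u$, so that $a=L_{2g}=1$.

**Example 2** Let $K(u)=\{u\}$, $f=0$ and $x_0=0$. Then $\tau=1$, and the condition of [3] holds with equality. Yet $(0,u)$ is a solution for every continuous $u$.

**Example 3** Let $K\equiv\{1\}$, $x_0=1$ and $R=\infty$. Given a measurable $m\ge0$, let $f$ be one of

$$
m(t)|z|,\qquad m(t)u,\qquad m(t).
$$

Thus $m$ plays the role of $\alpha_f$, $\beta_f$ or $\|f(\cdot,0,0)\|$, respectively. If a solution exists, then $u=1$ and $x\ge1$, so $m\le f(\cdot,x,u)$. Since $Jf(\cdot,x,u)=x-1$ is continuous, Lemma 2(i) shows that $m$ must be admissible.

Uniqueness can also fail for integrable coefficients, by an example of the type given in [13]. Let $\alpha<1$, $\rho=1$, $K\equiv\mathbb R$, $x_0=0$ and $f=t^{-\alpha}z/\Gamma(2-\alpha)$. For small $T$, the hypotheses of [3] hold, including (3.8) and (3.9) there. By (2.2), however, $(ct,0)$ is a solution whenever $|c|T\le R$.

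**Example 4** Let $K\equiv\mathbb R$, $f=1$ and $x_0=0$. The only candidate is $x=J1$, so a solution exists exactly when $c_0\le R$. This is (3.5) with $\alpha_f=\beta_f=0$. Now take $\alpha=\rho=1$, $T=1/2$ and $R=1/3$. There is no solution. Nevertheless, [3, (3.8) and (3.9)] hold for small positive constants $\alpha_f,\beta_f$, because their left sides tend to $0$ and $1/4$, respectively.

## References

1. Pang JS, Stewart DE. Differential variational inequalities. Math Program. 2008; 113: 345-424.
2. Loi NV, Vu MQ. Uniqueness and Hyers-Ulam stability results for differential variational inequalities with nonlocal conditions. Differ Equ Dyn Syst. 2018.
3. Du J, Lu C, Jiang Y, Xie H. Uniqueness and stability for generalized Caputo fractional differential quasi-variational inequalities. Manuscript. (All numbering and comments refer to this version.)
4. Wang JR, Zhou Y. Mittag-Leffler-Ulam stabilities of fractional evolution equations. Appl Math Lett. 2012; 25: 723-728.
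5. Wu ZB, Zhang QG, Chen T, Zeng Y, Huang NJ, Xiao YB. A new fractional differential quasi-variational inequality with Mittag-Leffler kernel in Hilbert spaces and its applications. arXiv:2503.02669.
6. Noor MA, Oettli W. On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche. 1994; 49: 313-331.
7. Nesterov Y, Scrimali L. Solving strongly monotone variational and quasi-variational inequalities. CORE Discussion Paper 2006/107; Discrete Contin Dyn Syst. 2011; 31: 1383-1396.
8. Wachsmuth G. Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934.
9. Doan TS, Kloeden PE. Semi-dynamical systems generated by autonomous Caputo fractional differential equations. arXiv:1905.09159.
10. Bielecki A. Une remarque sur la méthode de Banach-Cacciopoli-Tikhonov dans la théorie des équations différentielles ordinaires. Bull Acad Polon Sci Cl III. 1956; 4: 261-264.
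11. Carvalho-Neto PM, Frota CL, Torelli PGP. A general version of Carathéodory's existence and uniqueness theorem. arXiv:2505.24516.
12. Rus IA. Remarks on Ulam stability of the operatorial equations. Fixed Point Theory. 2009; 10: 305-320.
13. Şan M, Sert U. Some analysis on a fractional differential equation involving a noncontinuous right-hand side. arXiv:1806.01922.
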